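# A Symmetrization Proof of the Abstention Bound for Differentially Private Tests of Fisher's Sharp Null Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the outcomes of a randomized experiment are confidential, an analyst may have to test Fisher's sharp null hypothesis from noisy counts. If the evidence is inconclusive, the analyst can abstain and spend more privacy budget on a second release. Sun and Reiter (2025) bound the probability that this release ends the abstention, and they use the bound to determine how much budget is necessary. In this article, we prove their theorem at full strength by a short symmetrization argument. We pair the unknown table with an independent copy and ask which of the two produced the release. Bayes' rule answers this question with a hyperbolic tangent, and the theorem follows by averaging. The proof uses no total variation distances, no group privacy, and no result from the privacy literature. We also give a short proof of the companion lower bound and an example in which the upper bound is attained.

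## 1 Introduction

The Fisher randomization test (FRT) assesses the hypothesis that a treatment changes no subject's outcome (Fisher 1935). With binary outcomes, its $p$-value depends on the data through two success counts. A data holder can protect these counts by adding noise that ensures differential privacy (DP; Dwork et al. 2006). The analyst is then uncertain whether the confidential test would have rejected.

Sun and Reiter (2025) measure this uncertainty by the posterior probability of rejection. Their procedure abstains when that probability is intermediate, and it may then request a second release. Their Theorem 4.2 bounds the chance that the second release moves the posterior out of the abstention region. They do not label any result as the main theorem, and we take it to be this one. Of the other theorems in their main text, three are direct applications of standard privacy mechanisms. The remaining two are Type I error guarantees that follow from the definition of a quantile and a union bound.

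The only earlier proof of Theorem 4.2 that we know is in Section S.4.4 of their article. It treats the second release as a channel with binary input and combines four facts:

1. an identity, stated there without derivation, that expresses the mean movement of the posterior through the total variation distance between two mixture distributions;
2. the joint convexity of total variation distance;
3. group privacy;
4. the theorem that $\epsilon$-DP implies total variation at most $\tanh(\epsilon/2)$, cited from Ghazi and Issa (2024; see also Kairouz et al. 2015).

Markov's inequality finishes their proof. We keep that last step and replace everything before it with the calculation of one conditional expectation.

The tools behind this calculation are not new. Symmetrization by an independent copy goes back at least to Vapnik and Chervonenkis (1971). The closest use we know is by Steinke and Zakynthinou (2020), who study generalization by revealing the data together with a copy while hiding which is which. Interpreting DP through a comparison of two candidate datasets is also standard (Wasserman and Zhou 2010; Kasiviswanathan and Smith 2014), including when the guarantee scales with distance (Andrés et al. 2013). Our contribution is to observe that the bound of Sun and Reiter is exactly what this symmetrization produces.

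Section 2 sets up the model. Section 3 states the results, Section 4 gives a case of equality, and Section 5 compares the two proofs. Complete proofs follow the references as supplementary material.

## 2 Background

Section 2.1 describes the confidential test, and Section 2.2 describes the two private releases. The setting is that of Sun and Reiter (2025).

### 2.1 The Confidential Test

A completely randomized experiment assigns $n_1$ subjects to treatment and $n_0$ to control. The success counts in the two groups form a table $x=(a,b)$ in
$$S=\{0,\dots,n_1\}\times\{0,\dots,n_0\}.$$
The one-sided FRT $p$-value is $p_x=\Pr(T\ge a)$, where $T\sim\mathrm{Hypergeometric}(n_1+n_0,\,a+b,\,n_1)$. For a level $\alpha\in(0,1)$, let $h(x)=\mathbf 1(p_x\le\alpha)$. Write $S_1$ for the tables with $h=1$ and $S_0$ for the rest. Our bounds use nothing about the FRT beyond this partition.

### 2.2 Private Releases and Abstention

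Let $\|\cdot\|$ be the $\ell_1$ norm, and let $s(t)=\tanh(t/2)$. With budget $\epsilon>0$, the Geometric mechanism (Ghosh et al. 2012) adds independent two-sided geometric noise to each count. It maps the table $x$ to $y\in\mathbb Z^2$ with probability
$$K_\epsilon(y\mid x)=s(\epsilon)^2\,e^{-\epsilon\|y-x\|}. \tag{1}$$

The unknown table $m$ has an arbitrary prior $\pi$ on $S$. Given $m$, the releases $\tilde n\sim K_\epsilon(\cdot\mid m)$ and $\tilde n^+\sim K_{\epsilon_{\rm plus}}(\cdot\mid m)$ are independent. Probabilities refer to this joint distribution, as they do in the original proof of Theorem 4.2.

Let $\gamma(x)=\Pr(m=x\mid\tilde n)$ be the first-stage posterior. The evidence for rejection after one and after two releases is
$$\Psi=\Pr(m\in S_1\mid\tilde n),\qquad \Psi^+=\Pr(m\in S_1\mid\tilde n,\tilde n^+).$$
The abstention region is an interval $A=(t_{\rm low},t_{\rm high})$ with $0<t_{\rm low}<t_{\rm high}<1$. For $\Psi\in A$, the distance to its boundary is $r(\Psi)=\min\{\Psi-t_{\rm low},\,t_{\rm high}-\Psi\}$. The separation between the two classes of tables is
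$$\Delta(\tilde n;\epsilon_{\rm plus})=\sum_{x\in S_1}\sum_{x'\in S_0}\frac{\gamma(x)}{\Psi}\,\frac{\gamma(x')}{1-\Psi}\;s\big(\epsilon_{\rm plus}\|x-x'\|\big). \tag{2}$$
The two ratios in (2) are the weights that Sun and Reiter call $\mu_1$ and $\mu_0$.

## 3 Bounds on the Probability of Ending Abstention

We bound the probability of leaving $A$ from above in Section 3.1 and from below in Section 3.2.

### 3.1 Upper Bound via Symmetrization

Suppose the analyst is shown the true table and an independent draw from $\gamma$, without being told which is which. Before the second release, the two assignments are equally likely, whatever $\gamma$ may be. Afterward, their log odds are at most $\epsilon_{\rm plus}$ times the distance between the tables. The assignment affects the decision only when the tables lie in different classes, which happens with probability $2\Psi(1-\Psi)$. These observations lead to Theorem 3.1.

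**Theorem 3.1** (Sun and Reiter 2025, Theorem 4.2). *For every $\epsilon_{\rm plus}>0$ and every value of $\tilde n$ with $\Psi\in A$,*
$$\Pr(\Psi^+\notin A\mid\tilde n)\le\frac{2\Psi(1-\Psi)}{r(\Psi)}\,\Delta(\tilde n;\epsilon_{\rm plus}). \tag{3}$$
*Consequently, whenever $\Pr(\Psi\in A)>0$,*
$$\Pr(\Psi^+\notin A\mid\Psi\in A)\le 2\,\mathbb E\left(\frac{\Psi(1-\Psi)}{r(\Psi)}\,\Delta(\tilde n;\epsilon_{\rm plus})\;\middle|\;\Psi\in A\right). \tag{4}$$

Inequality (4) is their statement, and (3) appears within their proof. Their necessary budget (Corollary 4.3) is a rearrangement of (3). If the left side of (3) is at least $1-\xi$, then
$$\epsilon_{\rm plus}\in\left\{t>0:\ \Delta(\tilde n;t)\ge\frac{(1-\xi)\,r(\Psi)}{2\Psi(1-\Psi)}\right\},$$
so $\epsilon_{\rm plus}$ is at least the infimum of this set.

The original proof controls the mean of $|\Psi^+-\Psi|$. Ours controls this quantity at every value of the second release, so it also gives Corollary 3.2.

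**Corollary 3.2.** *For $q\ge1$, define $\Delta_q$ by replacing $s$ with $s^q$ in (2). For every value of $\tilde n$ with $\Psi\in A$,*
$$\Pr(\Psi^+\notin A\mid\tilde n)\le 2\Psi(1-\Psi)\,\inf_{q\ge1}\frac{\Delta_q(\tilde n;\epsilon_{\rm plus})}{r(\Psi)^q}. \tag{5}$$

The choice $q=1$ recovers (3), and the improvement can be strict. For example, if every value of $s$ in (2) is below $r(\Psi)$, the right side of (5) is zero while that of (3) is positive.

### 3.2 Lower Bound via Guessing the Table

Sun and Reiter also show that the chance of continued abstention decays exponentially in $\epsilon_{\rm plus}$ (their Lemma S.3.9). They prove this by establishing posterior concentration table by table. It is enough to use $\tilde n^+$ as a guess for $m$. That guess is rarely wrong, whereas every guess is unreliable while $\Psi^+\in A$. Proposition 3.3 records the result with explicit constants.

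**Proposition 3.3.** *Let $d_A=\min\{t_{\rm low},1-t_{\rm high}\}$, and suppose $\Pr(\Psi\in A)>0$. For every $\epsilon_{\rm plus}>0$,*
$$\Pr(\Psi^+\notin A\mid\Psi\in A)\ge1-c\,e^{-\epsilon_{\rm plus}},\qquad c=4/d_A. \tag{6}$$
*If the confidential table is instead held fixed at $x$, where $\pi(x)>0$, then (6) holds with $c=4/\{d_A\Pr(m=x\mid\Psi\in A)\}$. Neither constant depends on $\epsilon_{\rm plus}$.*

## 4 An Example Attaining the Upper Bound

We now show that the factor 2 in Theorem 3.1 cannot be reduced when all priors are allowed. The example is an instance of binary randomized response, whose extremal role in DP is well known (Kairouz et al. 2015).

Take any design in which both classes are nonempty, and choose $x\in S_1$ and $x'\in S_0$ with $\|x-x'\|=1$. Put all prior mass on these two tables, with $\pi(x)/\pi(x')=e^{-\epsilon}$. Set $\epsilon_{\rm plus}=\epsilon$ and
$$A=\left(\frac{1-s(\epsilon)}2,\ \frac{1+s(\epsilon)}2\right),$$
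which corresponds to posterior odds in $(e^{-\epsilon},e^{\epsilon})$.

For every $y\in\mathbb Z^2$, we have $\|y-x'\|-\|y-x\|=\pm1$. Each release therefore multiplies the odds by $e^{\pm\epsilon}$. After the first release the odds are $1$ or $e^{-2\epsilon}$, so $\Psi\in A$ exactly when $\Psi=1/2$. In that case, the second release always sends $\Psi^+$ to an endpoint of the open interval $A$, and the left side of (4) equals 1. Since $r(1/2)=s(\epsilon)/2$ and $\Delta=s(\epsilon)$, the right side also equals 1.

## 5 Discussion

The original proof conditions on the class of the unknown table. This produces two mixture distributions, which must be related to the posterior, separated into components, and compared using a theorem about DP. Conditioning on an unordered pair of tables avoids the mixtures, because the posterior weights cancel. The remaining calculation has two possible outcomes and is exact. Averaging over the pair takes the place of convexity, and the triangle inequality takes the place of group privacy. The function $s$ comes directly from Bayes' rule.

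The proof of Theorem 3.1 needs the second mechanism only through the inequality
$$\left|\log\frac{K(y\mid x)}{K(y\mid x')}\right|\le\epsilon_{\rm plus}\|x-x'\|.$$
It thus applies to any discrete mechanism with this property, and to any binary decision about the table.

---

# Supplementary Material

This supplement proves the three results of Section 3, using only the definitions in Section 2. Throughout, we write $Y=\tilde n^+$ and $K=K_{\epsilon_{\rm plus}}$.

## S.1 Proof of Theorem 3.1

We establish the upper bounds (3) and (4) of Section 3.1.

*Proof.* Condition throughout on a value of $\tilde n$ with $\Psi\in A$, so that $m\sim\gamma$ and $Y\mid m\sim K(\cdot\mid m)$. Draw $m'\sim\gamma$ independently of $(m,Y)$, and put
$$D=h(m)-h(m'),\qquad W=|D|\;s\big(\epsilon_{\rm plus}\|m-m'\|\big).$$
Independence gives $\mathbb E(D\mid Y)=\Psi^+-\Psi$. Also, $\mathbb E(W)=2\Psi(1-\Psi)\Delta(\tilde n;\epsilon_{\rm plus})$ by (2), since each pair in that sum can occur as $(m,m')$ in two orders.

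Now reveal $Y$ and the unordered pair $U=\{m,m'\}$. If $U$ lies within one class, then $D=0$. Otherwise, $U=\{x,x'\}$ with $x\in S_1$ and $x'\in S_0$. The two orders give $D=1$ and $D=-1$, with weights $\gamma(x)\gamma(x')K(Y\mid x)$ and $\gamma(x)\gamma(x')K(Y\mid x')$. By (1),
$$\mathbb E(D\mid Y,U)=\frac{K(Y\mid x)-K(Y\mid x')}{K(Y\mid x)+K(Y\mid x')}=s\Big(\epsilon_{\rm plus}\big(\|Y-x'\|-\|Y-x\|\big)\Big).$$
Since $s$ is odd and increasing, the triangle inequality gives $|\mathbb E(D\mid Y,U)|\le W$ in both cases. Averaging over $U$ given $Y$,
$$|\Psi^+-\Psi|\le\mathbb E(W\mid Y). \tag{S.1}$$

Leaving $A$ requires $|\Psi^+-\Psi|\ge r(\Psi)$. By (S.1) and Markov's inequality, this has probability at most $\mathbb E(W)/r(\Psi)$, which is (3). Averaging (3) over $\tilde n$ given $\Psi\in A$ yields (4). ∎

## S.2 Proof of Corollary 3.2

We obtain (5) from the pointwise inequality (S.1).

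*Proof.* Keep the conditioning of Section S.1, and fix $q\ge1$. By (S.1) and Jensen's inequality,
$$\mathbb E\big(|\Psi^+-\Psi|^q\big)\le\mathbb E(W^q)=2\Psi(1-\Psi)\,\Delta_q(\tilde n;\epsilon_{\rm plus}).$$
Apply Markov's inequality at the level $r(\Psi)^q$, and take the infimum over $q$. ∎

## S.3 Proof of Proposition 3.3

We establish the lower bound (6) of Section 3.2.

*Proof.* If $\Psi^+\in A$, then $S_0$ and $S_1$ each have posterior probability greater than $d_A$ given $(\tilde n,Y)$. At least one of them does not contain the point $Y$. Hence
$$d_A\,\mathbf 1(\Psi^+\in A)\le\Pr(m\ne Y\mid\tilde n,Y).$$
By (1), $K(x\mid x)=s(\epsilon_{\rm plus})^2$ for every table $x$. Taking expectations given $\Psi\in A$ therefore yields
$$d_A\Pr(\Psi^+\in A\mid\Psi\in A)\le1-s(\epsilon_{\rm plus})^2=\frac{4e^{-\epsilon_{\rm plus}}}{(1+e^{-\epsilon_{\rm plus}})^2}\le4e^{-\epsilon_{\rm plus}},$$
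which is (6). For a fixed table $x$, combine this with
$$\Pr(\Psi^+\in A\mid\Psi\in A,\ m=x)\le\frac{\Pr(\Psi^+\in A\mid\Psi\in A)}{\Pr(m=x\mid\Psi\in A)}.$$
The denominator is positive because $\pi(x)>0$ and $K_\epsilon>0$, and it does not involve the second release. ∎
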